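\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}

\title[Bootstrap Refinements without Cram\'er's Condition]{Uniform-in-$P$ Bootstrap Refinements of Every Order without Cram\'er's Condition, Using Monte Carlo Standard Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The higher order accuracy of the bootstrap-$t$ is usually established under Cram\'er's condition, and it can fail for lattice data. This paper shows that the condition can be dropped when the standard error is itself computed from $B$ ordinary bootstrap replications, where $n^\tau\le B\le n^{1-\tau}$ for a fixed $\tau>0$. The results concern smooth functions of means of i.i.d.\ data. They are uniform over distributions that have sufficiently many bounded moments and a nondegenerate asymptotic variance. For every such statistic, the coverage error is $O(n^{-1})$ for one-sided intervals and $O(n^{-2}+n^{-1+\tau}/B)$ for symmetric ones. For Student's statistic and least squares slopes, and for any studentized statistic when the replications are smoothly winsorized, $k$ rounds of bootstrap calibration reduce the error of symmetric intervals to $O(n^{-k-1})$. The key step is a Cram\'er condition for the distribution of the squared or winsorized statistic, which in these cases holds up to every polynomial frequency. For the mean of binary data, the worst-case one-sided error is at least of order $n^{-1/2}$ once $B$ exceeds a large multiple of $n$.
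\medskip

{\noindent \textsc{Key words.} Edgeworth Expansion; Bootstrap-$t$; Iterated Bootstrap; Lattice Distributions; Cram\'er Condition; Monte Carlo Error}
\medskip

{\noindent \textsc{AMS 2020 Classification: 62G09, 62G20, 62E20, 60E10}}
\end{abstract}

\maketitle

\section{Introduction}

Consider i.i.d.\ random vectors $X_1,\dots,X_n$ with distribution $P$, and an asymptotically normal statistic $T_n$ that is a smooth function of their mean, such as $\sqrt n(\hat\theta-\theta)$ or Student's $t$. Draw $B$ resamples with replacement from the data, and let $V_n$ be the sample variance of the resulting $B$ copies of $T_n$. The object of this paper is the ratio
\[
T_n/\sqrt{V_n},
\]
together with the confidence intervals obtained by bootstrapping it. This is the nested bootstrap-$t$ described in Chapter 12 of \cite{ET93}. We ask how accurate the intervals are, uniformly over a collection of distributions that is restricted only by moment bounds and nondegeneracy.

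For the bootstrap-$t$ with a variance formula, the answer under Cram\'er's condition is classical. The coverage error is $O(n^{-1})$ for one-sided intervals and $O(n^{-2})$ for symmetric ones, and each further calibration multiplies it by $n^{-1/2}$ and $n^{-1}$ respectively. (See \cite{Beran87}, \cite{Hall88}, \cite{HM88} and \cite{Hall92}.) \cite{HJ95} give uniform-in-$P$ bounds under a smoothness condition. None of this covers counts or binary outcomes. For lattice data, the distribution of a sum carries an oscillating term of order $n^{-1/2}$ which the bootstrap does not reproduce (\cite{Singh81}) and which studentization does not remove (\cite{GvZ06}).

\cite{Song18} proposed to obtain uniform higher order results for possibly discrete data from the weak Cram\'er condition of \cite{AP17}, by treating the empirical measure as one more member of a class of distributions. The application to the bootstrap rests on Propositions 3.2 and 3.3 of that paper, according to which the empirical measure satisfies the weak Cram\'er condition with high probability. These cannot hold as stated. The Bernoulli distribution meets their hypotheses, yet the empirical characteristic function of a Bernoulli sample equals one on $2\pi\mathbb Z$. We keep the plan of that paper but do not use its results.

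The contribution of this paper is to show that the refinements survive without any smoothness condition on $P$, provided that the standard error is computed by Monte Carlo with $n^\tau\le B\le n^{1-\tau}$. The resampling is the ordinary one, and no noise is added. For every smooth statistic, the nested bootstrap-$t$ has uniform coverage error $O(n^{-1})$ in the one-sided case and $O(n^{-2}+n^{-1+\tau}/B)$ in the symmetric case. For Student's statistic and for least squares slopes, the term $n^{-1+\tau}/B$ is absent, and repeated calibration attains the classical rates at every order. The same holds for any studentized smooth statistic if the replications are smoothly winsorized. The upper limit on $B$ has the right exponent: for the mean of binary data and $B\ge Cn$, no fixed number of calibrations brings the worst-case one-sided error below order $n^{-1/2}$. In this sense, computing the standard error too accurately destroys the refinement.

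The mechanism is as follows. Although the data may violate Cram\'er's condition, we show that the distribution of $T_n^2$ satisfies it up to frequencies of order $n$. If $T_n$ is sufficiently nonlinear, the condition holds up to any power of $n$. This is uniform in $P$, so it applies to the bootstrap distribution as well. Hence $V_n$, an average over $B$ independent replications, behaves like a continuous random variable with spread $B^{-1/2}$. When $B$ is much smaller than $n$, this spread is wider than the lattice spacing $n^{-1/2}$ of $T_n$, and it removes the oscillating terms.

That randomization can help with discrete data is well known. \cite{Hall87} and \cite{Lahiri93} study continuity corrections and smoothing for the bootstrap with lattice data. \cite{KS12} and \cite{PU23} reach the rate $1/n$, in the latter case up to logarithms, by reweighting the observations. These methods alter the statistic or the data for the purpose. The differencing in our proof goes back to Weyl, and was brought into probability by \cite{Gotze79}. It underlies the $O(1/n)$ bounds for quadratic forms of \cite{BG97} and \cite{GZ14}. That expectations of smooth functions have expansions under moment conditions alone is due to \cite{GH78}. The closest work on the procedure itself is that of \cite{Lam22} and \cite{HLY26}, who study bootstrap intervals with few replications. Their higher order results rest on Cram\'er's condition. We are not aware of an earlier proof that the ordinary bootstrap attains the rates above without it.

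Our coverage probabilities refer to the data and the Monte Carlo draws jointly. The number of moments that we require grows with the order and with $1/\tau$, and we have not tried to optimize it or the constants. Bounded $B$ is not covered.

\section{A Uniform-in-$P$ Edgeworth Expansion}

\subsection{A Cram\'er Condition for the Statistic}

Let $\mathcal X\subset\R^d$ be closed and $\mathcal O\subset\R^d$ open. Let $f:\mathcal O\times\mathcal O\to\R$ be infinitely differentiable, with $f(m,m)=0$. For a distribution $P$ on $\mathcal X$ with mean $m_P$, and the mean $\overline X_n$ of a sample from $P$, define
\begin{equation}\label{T}
T_n\equiv\sqrt n\,f(\overline X_n,m_P).
\end{equation}
We put $T_n=0$ if either argument lies outside $\mathcal O$. Let $a_P$ be the gradient of $f(\cdot,m_P)$ at $m_P$, and let $\sigma_P^2\equiv\Var_P(a_P'X_1)$. We call $T_n$ \emph{studentized} if $\sigma_P=1$ for every $P$ on $\mathcal X$ with finite variance and $m_P\in\mathcal O$. Any smooth function of means can be studentized, after appending to $X_i$ the products of its entries. For $s\ge3$, $\rho>0$ and a compact set $K\subset\mathcal O$, let
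\[
\mathscr P(s,\rho,K)\equiv\left\{P\text{ on }\mathcal X:\ m_P\in K,\ \ \E_P\|X_1\|^s\le\rho,\ \ \sigma_P^2\ge1/\rho\right\}.
\]
The members of this class may be lattice, and the covariance matrix of $X_1$ may be singular.

\begin{definition}
The statistic $T_n$ is \emph{curved} if the following holds for every $P$ on $\mathcal X$ with finite variance, $m_P\in\mathcal O$ and $\sigma_P>0$. For each even $q\ge4$ there is a point $x$ in the support of $P$ such that
\[
\frac{d^q}{dv^q}\,f^2\bigl(m_P+v(x-m_P),\,m_P\bigr)\Big|_{v=0}\ne0 .
\]
\end{definition}

\begin{proposition}\label{prop:ex}
The following statistics are curved.

(i) Student's statistic, for which $X_i=(Y_i,Y_i^2)$, $\mathcal O=\{m:m_2>m_1^2\}$ and $f(x,m)=(x_1-m_1)/\sqrt{x_2-x_1^2}$.

(ii) $\sqrt n(\hat\beta_j-\beta_j)$, where $\hat\beta_j$ is a slope coefficient in the least squares regression of $Y_i$ on a vector $W_i$ that includes an intercept, and $\beta_j$ is its population value. Here $X_i=(W_iW_i',W_iY_i)$, and $\mathcal O$ is the set on which the first block is positive definite.
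\end{proposition}

The regression in (ii) may be heteroskedastic or misspecified. Our standard errors are built from a function $\psi$ and a number $\iota$, chosen in one of two ways.
\medskip

\noindent\textbf{(V1)} $\psi(y)=y^2$ and $\iota\in\{0,1\}$.

\noindent\textbf{(V2)} $T_n$ is studentized and $\iota=0$. The function $\psi$ is even, infinitely differentiable, positive away from the origin, and not a polynomial. It and each of its derivatives are $O(1+y^2)$.
\medskip

An example of (V2) is the smoothly winsorized square $\psi(y)=y^2/(1+y^2/100)$. We say that \textbf{Condition S} holds if either (V1) holds and $T_n$ is curved, or (V2) holds.

\begin{theorem}\label{thm:cramer}
Suppose that (V1) or (V2) holds, and fix $\rho$, $K$ and $t_0,A>0$. There exist $c>0$ and $n_0$ such that for all $n\ge n_0$, $P\in\mathscr P(3,\rho,K)$ and $|y|\le8$,
\[
\left|\E_P\exp\bigl(\I t\{\psi(T_n)+yT_n\}\bigr)\right|\le1-c\qquad\text{whenever }t_0\le|t|\le L_n .
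\]
Here one can take $L_n=cn$ under (V1), and $L_n=n^A$ under Condition S.
\end{theorem}

The term $yT_n$ serves only to handle the centering in a sample variance. Some nonlinearity is needed to go beyond frequencies of order $n$: if $T_n$ is a normalized sum of symmetric signs, then $nT_n^2$ is an integer.

\subsection{An Expansion for the Statistic with a Monte Carlo Standard Error}

Let $\hat P_n$ be the empirical measure of the data. Let $T^*_{n,1},\dots,T^*_{n,B}$ be conditionally independent copies of $T_n$ under $\hat P_n$, that is, $T^*_{n,b}=\sqrt nf(\overline X^*_{n,b},\overline X_n)$, where $\overline X^*_{n,b}$ is the mean of the $b$-th resample. Define
\begin{equation}\label{V}
V_n\equiv\frac1B\sum_{b=1}^B\psi(T^*_{n,b})-\iota\left(\frac1B\sum_{b=1}^BT^*_{n,b}\right)^2 .
\end{equation}
Under (V1), this is the bootstrap variance if $\iota=1$ and the bootstrap mean square if $\iota=0$. We treat two cases together:
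\begin{align*}
\text{one-sided:}&\qquad R_n\equiv T_n/\sqrt{V_n},&\delta_n&\equiv n^{-1/2};\\
\text{symmetric:}&\qquad R_n\equiv|T_n|/\sqrt{V_n},&\delta_n&\equiv n^{-1}.
\end{align*}
We put $R_n=0$ if $V_n=0$. Let $G_B$ be the distribution function that $R_n$ would have if $T_n,T^*_{n,1},\dots,T^*_{n,B}$ were independent standard normal variables. Under (V1) it is given by a rescaled Student distribution. We fix $\tau\in(0,1/2)$ and require that
\begin{equation}\label{B}
n^\tau\le B\le n^{1-\tau}.
\end{equation}
Define
\[
\omega_n\equiv\begin{cases}0,&\text{if Condition S holds},\\ n^{-1+\tau}/B,&\text{otherwise}.\end{cases}
\]
Finally, let $\mu_l(P)$ be the vector of the moments of $P$ of degrees $1,\dots,l$.

\begin{theorem}\label{thm:edge}
Suppose that (V1) or (V2) holds, and let $A\ge1$. There exist integers $s,l,J$, depending only on $A$ and $\tau$, and smooth functions $p_{j,B}$, not depending on $n$, with the following property. For all $\rho$, $K$ and compact $I\subset(0,\infty)$, there are $C$ and $n_0$ such that
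\[
\left|P\{R_n\le x\}-G_B(x)-\sum_{j=1}^Jn^{-j/2}p_{j,B}\bigl(x,\mu_l(P)\bigr)\right|\le C\left(n^{-A}+\omega_n\right)
\]
for all $n\ge n_0$, $x\in I$, $P\in\mathscr P(s,\rho,K)$ and $B$ satisfying (\ref{B}). At these arguments, $p_{j,B}$ and each of its derivatives are bounded uniformly in $B$. In the symmetric case, $p_{j,B}=0$ for odd $j$.
\end{theorem}

The origin is excluded because $T_n$, and hence $R_n$, can have an atom of order $n^{-1/2}$ there.

\section{Higher Order Accuracy of Resampling-Based Intervals}

\subsection{A General Result}

We define critical values by the calibration scheme of \cite{Beran87} and \cite{HM88}. For a distribution $Q$ on $\mathcal X$, let $\hat Q_n$ be the empirical measure of a sample of size $n$ from $Q$, and let $R_n$ be computed from that sample and $B$ resamples of it. For $u\in(0,1)$, put $c_0(u;Q)\equiv G_B^{-1}(u)$, and recursively
\begin{equation}\label{iter}
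H_k(u;Q)\equiv Q\left\{R_n\le c_k(u;\hat Q_n)\right\},\qquad c_{k+1}(u;Q)\equiv c_k\left(H_k^{-1}(u;Q);Q\right).
\end{equation}
Here $H^{-1}(u)\equiv\inf\{v\in(0,1):H(v)\ge u\}$, the infimum of the empty set is $1$, and $c_k$ is extended to $0$ and $1$ by its limits. All these functions are nondecreasing in $u$.

The value $c_1(u;\hat P_n)$ is the bootstrap $u$-quantile of $R_n$. Thus $k=1$ gives the nested bootstrap-$t$, and each further step recalibrates the nominal level. For $T_n=\sqrt n(\hat\theta-\theta)$, the symmetric interval is $\hat\theta\pm c_k(u;\hat P_n)\sqrt{V_n/n}$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that (V1) or (V2) holds, and let $k\ge0$. There exists $s$, depending only on $k$ and $\tau$, with the following property. For all $\rho$, $K$ and compact $I\subset(1/2,1)$, there are $C$ and $n_0$ such that for all $n\ge n_0$, $u\in I$ and $B$ satisfying (\ref{B}),
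\[
\sup_{P\in\mathscr P(s,\rho,K)}\left|P\left\{R_n\le c_k(u;\hat P_n)\right\}-u\right|\le C\left(\delta_n^{k+1}+\omega_n\right).
\]
In particular, under Condition S the coverage error is $O(n^{-(k+1)/2})$ in the one-sided case and $O(n^{-k-1})$ in the symmetric case.
\end{theorem}

The opposite one-sided interval is obtained by replacing $f$ with $-f$. By Proposition \ref{prop:ex}, the last statement applies to a mean, through Student's statistic, and to a regression slope with its usual pairs bootstrap standard error. Since $\omega_n\le n^{-1}$, no curvature is needed for the rate $O(n^{-1})$. This rate holds for one-sided intervals when $k=1$, and for symmetric intervals already when $k=0$. For $k=1$ and $B=\lfloor n^{1-\tau}\rfloor$, the symmetric interval has error $O(n^{-2+2\tau})$ for every smooth statistic.

There is no first order cost in length. The proof shows that $c_k(u;\hat P_n)\sqrt{V_n}$ differs by $o_P(1)$ from $\sigma_P$ times the usual normal critical value.

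In (\ref{iter}), the calibration probabilities are exact. For $k=1$ they too can be simulated, by the argument of \cite{Hall86}. Draw $M$ resamples of the data, independently of those in (\ref{V}), and compute $R_n$ for each of them, using $B$ inner resamples. Let $\hat c_{(j)}$ be the $j$-th smallest of these $M$ values.

\begin{corollary}\label{cor:finite}
Suppose that $M\ge n^\tau$ and $u=j/(M+1)$. Then the bound of Theorem \ref{thm:main} for $k=1$ remains valid when $c_1(u;\hat P_n)$ is replaced by $\hat c_{(j)}$.
\end{corollary}

\subsection{The Roles of the Number of Replications and of Curvature}

Let $P_\theta$ be the distribution on $\{-1,1\}$ with mean $\theta$, and let $Y_1,\dots,Y_n$ be a sample from it. Fix $k\ge0$ and $u\in(1/2,1)$. In the one-sided case under (V1), define
\[
\mathcal E_n\equiv\sup_{|\theta|\le1/2}\left|P_\theta\left\{R_n\le c_k(u;\hat P_n)\right\}-u\right|.
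\]

\begin{proposition}\label{prop:lower}
There are constants $c,C_1>0$ such that the following hold for all large $n$.

(i) If $T_n$ is Student's statistic or $\sqrt n(\overline Y_n-\theta)$, and $B\ge C_1n$, then $\mathcal E_n\ge cn^{-1/2}$. The same is true for Student's statistic with $V_n\equiv1$ and $c_0=\Phi^{-1}$, that is, for the bootstrap-$t$ with the usual variance formula and its iterates.

(ii) If $T_n=\sqrt n(\overline Y_n-\theta)$ and $B$ satisfies (\ref{B}), then $\mathcal E_n\ge cn^{-3/2}B^{-1/2-\iota}$.
\end{proposition}

By (i), the exponent $1$ in the upper limit of (\ref{B}) cannot be raised. The order of the bound in (ii) does not depend on $k$. Hence accuracy of every order fails for a linear statistic, and Condition S cannot simply be omitted.

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop:ex}:} The point $m_P+v(x-m_P)$ is the mean of the mixture that gives weight $1-v$ to $P$ and weight $v$ to the point $x$.

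(i) Take $x=(y,y^2)$ in the support with $z\equiv(y-\E_PY_1)^2/\Var_P(Y_1)>0$. Along the mixture,
\[
f^2=\frac{v^2z}{(1-v)(1+vz)} .
\]
For even $q$, the coefficient of $v^q$ is $z(1+z^{q-1})/(1+z)>0$.

(ii) Let $M_P\equiv\E_PW_1W_1'$. For a support point $(w,y)$, put $h\equiv w'M_P^{-1}w$ and $z\equiv(M_P^{-1}w)_j(y-w'\beta)$. Since $((1-v)M_P+vww')M_P^{-1}w=(1-v+vh)w$, along the mixture we have
\[
f=\frac{vz}{1+v(h-1)} .
\]
The coefficient of $v^q$ in $f^2$ is therefore $(q-1)z^2(1-h)^{q-2}$. As $z$ is the influence function and $\sigma_P>0$, some support point has $z\ne0$. Let $\tilde w$ be the deviation of its nonconstant regressors from their mean, and let $\Gamma$ be their covariance matrix. Then $h=1+\tilde w'\Gamma^{-1}\tilde w$, and $(M_P^{-1}w)_j$ is an entry of $\Gamma^{-1}\tilde w$. Hence $z\ne0$ forces $h>1$. $\blacksquare$
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:cramer}:} Suppose that the assertion fails. Then, along a subsequence of $n$, there are $P_n\in\mathscr P(3,\rho,K)$, $|y_n|\le8$ and $t_n\ge t_0$ such that
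\begin{equation}\label{contra}
\left|\E_{P_n}e^{\I t_nU_n}\right|\to1,\qquad U_n\equiv\psi(T_n)+y_nT_n .
\end{equation}
Here $t_n=o(n)$ if the claim with $L_n=cn$ fails, and $t_n\le n^A$ if the other claim fails. Passing to a further subsequence, we may assume that $y_n\to y$ and that $P_n$ converges weakly to some $P$. By the third moment bound, the means and covariance matrices converge to those of $P$, which we denote by $m$ and $\Sigma$. In particular, $P\in\mathscr P(3,\rho,K)$.

Let $q\ge2$ be fixed, and let $h=h_n\to\infty$ be integers with $qh\le n$. Choose disjoint blocks $I_1,\dots,I_q$ of $h$ indices each, and an independent copy $(X_i^\circ)$ of the sample. For $e\in\{0,1\}^q$, let $U_n^e$ be the value of $U_n$ after $X_i$ is replaced by $X_i^\circ$ in every block $I_j$ with $e_j=1$. Put
\[
\Delta_n\equiv\sum_{e\in\{0,1\}^q}(-1)^{q-e_1-\dots-e_q}\,U_n^e .
\]
By (\ref{contra}), the variance of $e^{\I t_nU_n}$ tends to zero. Each $U_n^e$ has the same distribution as $U_n$, and the signs in $\Delta_n$ add up to zero. Hence
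\begin{equation}\label{one}
e^{\I t_n\Delta_n}\to1\quad\text{in probability.}
\end{equation}
We shall choose $q$ and $h$ so that $t_n\Delta_n$ has a limit distribution that is not concentrated on $2\pi\mathbb Z$.

The vectors $\zeta_{jn}\equiv h^{-1/2}\sum_{i\in I_j}(X_i^\circ-X_i)$ converge jointly to independent $N(0,2\Sigma)$ vectors $\zeta_j$. Write $U_n=F_n(\overline X_n)$. With probability tending to one,
\begin{equation}\label{diff}
\Delta_n=\left(\frac{\sqrt h}{n}\right)^q\int_{[0,1]^q}D^qF_n\left(\overline X_n+\frac{\sqrt h}{n}\sum_jv_j\zeta_{jn}\right)[\zeta_{1n},\dots,\zeta_{qn}]\,dv .
\end{equation}

Consider (V1). Let $q$ be the smallest positive even integer with $\liminf t_n/n^{q-1}=0$, and pass to a subsequence along which $t_n/n^{q-1}\to0$. There is $c_1>0$ with $t_n\ge c_1n^{q/2-1}$. This is clear for $q=2$, and for $q\ge4$ it follows from the minimality of $q$, because $q-3\ge q/2-1$. Therefore
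\[
h\equiv\left\lfloor c_2\,(n^{q-1}/t_n)^{2/q}\right\rfloor
\]
tends to infinity and satisfies $qh\le n$, if $c_2>0$ is small. Since $F_n=nf^2+y_n\sqrt nf$, (\ref{diff}) shows that $t_n\Delta_n$ converges in distribution to
\[
c_2^{q/2}\,D^q\bigl(f^2(\cdot,m)\bigr)(m)[\zeta_1,\dots,\zeta_q].
\]
This multilinear form does not vanish identically on the range of $\Sigma$. For $q=2$ it is a positive multiple of $(a_P'\zeta_1)(a_P'\zeta_2)$. The case $q\ge4$ arises only for the claim under Condition S, and then we use that $T_n$ is curved and that $x-m$ lies in the range of $\Sigma$ for every support point $x$. A nonconstant polynomial in a nondegenerate Gaussian vector has no atoms, which contradicts (\ref{one}).

Consider (V2). If $t_n$ has a finite limit point $t$, then (\ref{contra}) makes $\exp(\I t\{\psi(Z)+yZ\})$ almost surely constant for a standard normal $Z$. This is impossible, since $x\mapsto\psi(x)+yx$ is continuous and not constant. So $t_n\to\infty$. Take $q>\max\{2A,2\}$ and $h\equiv\lfloor nt_n^{-2/q}\rfloor$, so that $h\to\infty$ and $h/n\to0$. Locally uniformly in $x$,
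\[
n^{-q/2}D^qF_n(m_{P_n}+x/\sqrt n)\to\psi^{(q)}(a_P'x)\,a_P^{\otimes q}.
\]
As $h/n\to0$, the vector $\sqrt n(\overline X_n-m_{P_n})$ is asymptotically independent of the $\zeta_{jn}$. By (\ref{diff}), $t_n\Delta_n$ converges in distribution to $\psi^{(q)}(Z)\prod_ja_P'\zeta_j$, where $Z$ is independent of the $\zeta_j$. Because $\psi$ is not a polynomial, $\psi^{(q)}(Z)\ne0$ with positive probability, and on that event the limit has no atoms. This again contradicts (\ref{one}). $\blacksquare$
\medskip

The next proofs use the following conventions. We write $\varepsilon\equiv n^{-1/2}$ and $\kappa\equiv\tau/10$. The density of $N(0,\sigma^2)$ is $\phi_\sigma$, and $Z$ is a standard normal variable independent of everything else. An $O(\cdot)$ bound means that there is an $s$, depending only on $\tau$ and on the exponents and degrees in the statement, such that for all $\rho$ and $K$ the bound is uniform over $P\in\mathscr P(s,\rho,K)$ and over $B$ satisfying (\ref{B}).

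For a given $l$, put $\xi\equiv\sqrt n(\mu_l(\hat P_n)-\mu_l(P))$ and $E_n\equiv\{\|\xi\|\le n^\kappa\}$. By Rosenthal's inequality, any fixed moment of $\xi$ is $O(1)$, so that $P(E_n^c)=O(n^{-A})$ for every $A$. In the same way, for any $s'$,
\begin{equation}\label{inherit}
P\left\{\hat P_n\notin\mathscr P(s',\rho',K')\right\}=O(n^{-A}),
\end{equation}
where $\rho'=2\rho+2$ and $K'\subset\mathcal O$ is a compact neighborhood of $K$. Thus every bound that is uniform in $P$ also applies to $\hat P_n$, outside an event of probability $O(n^{-A})$.

We have $\sigma_P^2=\sigma^2(\mu_2(P))$ for an explicit smooth function $\sigma^2(\cdot)$. Under (V2) we take this function to be identically one. Let $\Omega_l$ be the open set of all vectors $\mu$, indexed like $\mu_l(P)$, whose part of degree one lies in $\mathcal O$ and for which $\sigma^2(\mu)>0$. Such a vector need not be the moment vector of a distribution. A function on $\Omega_l$ is also regarded as a function on $\Omega_{l'}$ for $l'\ge l$, and we often omit the index. A family of functions indexed by $n$ and $B$ is called \emph{tame} if, on each compact subset of its domain, it is defined and smooth for all large $n$, and it and each of its derivatives are bounded uniformly in $n$ and $B$.

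The first lemma is an expansion for smooth test functions in the spirit of \cite{GH78}. We need it at scales almost as fine as $n^{-1/2}$, and with the covariance matrix of $\xi$ possibly singular.

\begin{lemma}\label{lem:weak}
For each $j\ge0$ and each multi-index $\beta$, there is a polynomial $\pi_{j\beta}(y;\mu)$ in $y$, not depending on $n$, whose coefficients are smooth functions on some $\Omega_{l'}$, such that
\[
\pi_{00}=1,\qquad\pi_{j\beta}(-y;\mu)=(-1)^{j+|\beta|}\pi_{j\beta}(y;\mu),
\]
and the following holds. Let $n^{-(1-\tau)/2}\le\eta\le1$, and let $g$ satisfy $|g^{(r)}(y)|\le C_r\eta^{-r}(1+|y|)^p$ for all $r\ge0$. Then for every $A$, and every $J$ that is large enough in terms of $A$, $\tau$, $p$ and $|\beta|$,
\[
\E_P\left[g(T_n)\,\xi^\beta\,1_{E_n}\right]=\sum_{j=0}^J\varepsilon^j\int g(y)\,\pi_{j\beta}(y;\mu(P))\,\phi_{\sigma_P}(y)\,dy+O(n^{-A}).
\]
The bound depends on $g$ and $\eta$ only through $p$ and the constants $C_r$.
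\end{lemma}

\noindent\textbf{Proof:} Let $S\equiv a_P'\sqrt n(\overline X_n-m_P)$, which is a linear function of $\xi$. On $E_n$, Taylor's formula gives
\[
T_n=S+\sum_{j=1}^J\varepsilon^jf_j(\xi)+O\left(\varepsilon^{J+1}n^{(J+2)\kappa}\right),
\]
where $f_j$ is homogeneous of degree $j+1$. In particular, $|T_n-S|/\eta=O(n^{-3\kappa})$. We expand $g$ about $S$ to order $J$. Up to $O(n^{-A})$, the variable $g(T_n)\xi^\beta$ on $E_n$ is then a finite linear combination of terms
\begin{equation}\label{terms}
\varepsilon^j\,g^{(r)}(S)\,\xi^\nu,\qquad|\nu|=j+r+|\beta|,
\end{equation}
whose coefficients are polynomials in the derivatives of $f$ at $(m_P,m_P)$.

Let $g_r$ be $g^{(r)}$ multiplied by a smooth cutoff at scale $n^\kappa$ which equals one at the values that $S$ takes on $E_n$. Replacing $g^{(r)}(S)1_{E_n}$ by $g_r(S)$ changes the expectation of (\ref{terms}) by $O(n^{-A})$. For every $N$, the Fourier transform of $g_r$ is bounded by $C_Nn^C(1+\eta|t|)^{-N}$, where the exponent $C$ does not depend on $N$. Hence, in the Fourier representation of $\E_P[g_r(S)\xi^\nu]$, only the frequencies $|t|\le n^\kappa/\eta$ matter. These are $o(\sqrt n)$.

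Let $\varphi$ be the characteristic function of the centered vector of the monomials in $X_1$ of degree at most $l$. Then $\E_P[\xi^\nu e^{\I tS}]$ equals $(-\I)^{|\nu|}\partial_\vartheta^\nu\{\varphi(\varepsilon\vartheta)^n\}$ at $\vartheta=t(a_P,0)$. For $|t|\le n^\kappa$, apply Taylor's formula to $n\log\varphi(\varepsilon\vartheta)$ and its derivatives, and expand the exponential. As $\kappa<1/6$, for any $A'$ and all large $J'$ we obtain
\begin{equation}\label{cf}
\E_P\left[\xi^\nu e^{\I tS}\right]=e^{-\sigma_P^2t^2/2}\sum_{i=0}^{J'}\varepsilon^iq_{i\nu}(\I t)+O(n^{-A'}).
\end{equation}
Here $q_{i\nu}$ is a polynomial with the parity of $i+|\nu|$, whose coefficients are polynomials in $a_P$ and the moments of $P$. For $n^\kappa\le|t|\le n^\kappa/\eta$ we have $|\varphi(\varepsilon t(a_P,0))|\le\exp(-\sigma_P^2t^2/(4n))$. In this range the left side and the main term of (\ref{cf}) are both smaller than any power of $n$, so (\ref{cf}) remains true. Only the variance of $S$ has had to be bounded from below.

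By Fourier inversion, with $A'$ large, the expectation of (\ref{terms}) on $E_n$ is
\[
\sum_{i=0}^{J'}\varepsilon^{j+i}\int g^{(r)}(y)\,q_{i\nu}(-d/dy)\,\phi_{\sigma_P}(y)\,dy+O(n^{-A}).
\]
After $r$ integrations by parts, the $i$-th integrand becomes $g\phi_{\sigma_P}$ times a polynomial with the parity of $i+|\nu|+r$, which is the parity of $j+i+|\beta|$. Each integral is now $O(1)$, so the terms with $j+i>J$ may be dropped. Collecting the powers of $\varepsilon$ defines the $\pi_{j\beta}$. $\blacksquare$
\medskip

From here on, $A\ge1$ is fixed, and
\[
\eta\equiv B^{-1/2},\qquad r_n\equiv n^{-A}+\omega_n .
\]
The next lemma replaces the Monte Carlo variance by a continuous variable whose distribution depends smoothly on finitely many moments. It is the only place where Theorem \ref{thm:cramer} is used. In parts (a) and (b), $\varepsilon$ is treated as a free variable near zero.

\begin{lemma}\label{lem:V}
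For some $l$, there are random variables $\tilde V_\mu=\bar v(\varepsilon,\mu)+\eta\tilde W$, $\mu\in\Omega_l$, where $\tilde W$ has a density $w_B(x;\varepsilon,\mu)$, with the following properties on compact sets of $\mu$ and for large $n$.

(a) The functions $\bar v$ and $w_B$ are smooth in all their arguments and even in $\varepsilon$. Uniformly in $B$, each derivative of $\bar v$ is bounded, and $w_B$ and each of its derivatives are bounded by $Ce^{-cx^2}$. Moreover, $\bar v\ge c>0$, and $\eta x\to0$ uniformly on the support of $w_B$.

(b) At $\varepsilon=0$, $\tilde V_\mu$ is distributed as $\sigma^2(\mu)\tilde V^0$, where $\tilde V^0$ does not depend on $\mu$.

(c) Let $V$ be the expression (\ref{V}) formed from $B$ independent copies of $T_n$ under $P$. The L\'evy distance between $V$ and $\tilde V_{\mu(P)}$ is $O(r_n)$. If $V$ is formed from independent standard normal variables, its L\'evy distance from $\tilde V^0$ is $O(n^{-A})$.
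\end{lemma}

\noindent\textbf{Proof:} Put $A'\equiv A+1$ and $U\equiv(U_1,U_2)\equiv(\psi(T_n),T_n)1_{E_n}$, where $E_n$ is defined with $l=1$. Outside an event of probability $BP(E_n^c)=O(n^{-A'})$, we have $V=v(\overline U)$, where $v(u)\equiv u_1-\iota u_2^2$ and $\overline U$ is the mean of $B$ independent copies of $U$. We may therefore take $V=v(\overline U)$.

We first construct $\tilde V_\mu$. By Lemma \ref{lem:weak} at scale one, each moment $\E_P[U_1^iU_2^j]$ is within $O(n^{-A'-1})$ of a polynomial in $\varepsilon$ with coefficients smooth in $\mu$. This polynomial has the parity of $j$, and its constant term is $\E[\psi(\sigma Z)^i(\sigma Z)^j]$.

The variable $T'\equiv\sqrt B(v(\overline U)-v(\E_PU))$ is itself a statistic of the form (\ref{T}), based on $B$ observations whose moments are $O(1)$. Its asymptotic variance $\sigma'^2=\Var(\psi(\sigma_PZ))+o(1)$ is bounded away from zero. We apply Lemma \ref{lem:weak} to it, with $B$ in place of $n$ and $g(x)=e^{\I tx}$. Since $B\ge n^\tau$, this gives
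\begin{equation}\label{low}
\E_Pe^{\I tT'}=\int e^{\I tx}\sum_{j=0}^J\eta^j\pi'_{j0}(x)\,\phi_{\sigma'}(x)\,dx+O(n^{-A'}),\qquad|t|\le B^{1/4},
\end{equation}
where the coefficients of the polynomials $\pi'_{j0}$ are smooth functions of finitely many moments of $U$.

In $v(\E_PU)$, $\sigma'$ and $\pi'_{j0}$, replace the moments of $U$ by the polynomials in $\varepsilon$ found above. The first of these quantities becomes $\bar v$. Let $\chi$ be a smooth function with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Multiply the signed density in (\ref{low}) by $\chi(\eta^bx/\sigma')$, where $b\in(0,1)$ is so small that the product is nonnegative for large $n$. Normalize the product to have integral one, and call the result $w_B$. The normalizing constant is $1+O(n^{-A'})$ at $\mu=\mu(P)$, by (\ref{low}) with $t=0$. All these changes affect the approximating distribution of $V$ by $O(n^{-A'})$ in total variation.

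The bounds in (a) are clear from the construction. Replacing $\varepsilon$ by $-\varepsilon$ reverses the signs of the moments that are odd in $U_2$. This leaves $\bar v$, $\sigma'$ and the $\pi'_{j0}$ unchanged, because $v$ is even in $u_2$. At $\varepsilon=0$ the moments are those of $(\psi(\sigma Z),\sigma Z)$. Hence (b) holds, trivially under (V2) and by scaling under (V1).

For (c), we claim that
\begin{equation}\label{close}
\left|\E_Pe^{\I BtV}-\E e^{\I Bt\tilde V_{\mu(P)}}\right|=O(n^{-A'}),\qquad|t|\le L_n,
\end{equation}
where $L_n=n^A$ under Condition S, and $L_n=cn$ otherwise. For $|t|\le B^{-1/4}$ this is (\ref{low}). For $B^{-1/4}\le|t|\le L_n$, the second term is $O(n^{-A'})$, since $w_B$ is negligibly far in $L^1$ from a polynomial times a normal density. To bound the first term, note that
\begin{equation}\label{each}
\sup_{|y|\le8}\left|\E_Pe^{\I t(U_1+yU_2)}\right|^B\le e^{-c\sqrt B},\qquad B^{-1/4}\le|t|\le L_n .
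\end{equation}
Indeed, $U_1+yU_2$ has a bounded third moment and a variance bounded away from zero. So its characteristic function is at most $e^{-ct^2}$ in modulus for $|t|\le t_0$, if $t_0$ is small. For $|t|\ge t_0$ we use Theorem \ref{thm:cramer}, together with $P(E_n^c)\to0$.

If $\iota=0$, then (\ref{each}) proves (\ref{close}). If $\iota=1$, write
\[
\chi(x)e^{-\I Btx^2}=\int e^{\I zx}\,\Xi(z)\,dz .
\]
The function $\Xi$ is bounded by a constant, and repeated integration by parts gives $|\Xi(z)|\le C_N|z|^{-N}$ for $|z|\ge8B|t|$. Also, $|\overline U_2|\le1$ outside an event of probability $O(n^{-A'})$, and $B|t|\ge B^{3/4}$. Therefore
\[
\left|\E_Pe^{\I BtV}\right|\le C\int_{|z|\le8B|t|}\left|\E_Pe^{\I(tU_1+zU_2/B)}\right|^Bdz+O(n^{-A'}),
\]
which is $O(n^{-A'})$ by (\ref{each}). This proves (\ref{close}).

Let $\Theta$ be an independent variable that has all moments and whose characteristic function vanishes outside $[-1,1]$. Add $\Theta/(BL_n)$ to both $V$ and $\tilde V_{\mu(P)}$. At frequency $t$, the characteristic functions of the two sums differ by $O(\min\{|t|,n^{-A'}\})$, and both vanish for $|t|\ge BL_n$. By the inversion formula, the two distribution functions differ by $O(n^{-A'}\log n)$. As $|\Theta|\le n^\tau$ outside an event of probability $O(n^{-A})$, the L\'evy distance between $V$ and $\tilde V_{\mu(P)}$ is
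\[
O\left(n^{-A}+n^\tau/(BL_n)\right)=O(r_n).
\]

The same proof applies to $U=(\psi(Z),Z)$, with $\varepsilon=0$ and $L_n=n^A$. Under (V1), (\ref{each}) follows from $|\E e^{\I t(Z^2+yZ)}|\le(1+4t^2)^{-1/4}$. Under (V2) only $y=0$ is needed, and the distribution of $\psi(Z)$ has an absolutely continuous component. $\blacksquare$
\medskip

We now compute the coverage of a critical value that depends smoothly on the sample moments. For $c>0$, let $D(c)\equiv(-\infty,c]$ in the one-sided case and $D(c)\equiv[-c,c]$ in the symmetric case. For $x>0$, define
\begin{align*}
\Pi_{j\beta}(x,z,\mu)&\equiv\E\int_{D(x\tilde V_z^{1/2})}\pi_{j\beta}(y;\mu)\,\phi_{\sigma(\mu)}(y)\,dy,\\
\tilde G_B(x)&\equiv\Pr\left\{Z\in D\bigl(x(\tilde V^0)^{1/2}\bigr)\right\}.
\end{align*}
For a positive smooth function $\gamma$ on $\Omega_l$, put
\begin{equation}\label{A}
\mathcal A[\gamma](\mu)\equiv\sum_{j+|\beta|\le J}\frac{\varepsilon^{j+|\beta|}}{\beta!}\,\partial_z^\beta\bigl\{\Pi_{j\beta}(\gamma(z),z,\mu)\bigr\}\Big|_{z=\mu}.
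\end{equation}
Here $z$ includes all the moments on which $\gamma$ or $\tilde V_z$ depends. Including further moments adds only vanishing terms, so $\mathcal A$ does not depend on the choice of $l$.

\begin{lemma}\label{lem:A}
Let $J$ be large enough in terms of $A$ and $\tau$. If $\gamma$ is positive, and $\gamma$ and $1/\gamma$ are tame, then
\begin{equation}\label{cov}
P\left\{R_n\le\gamma(\mu(\hat P_n))\right\}=\mathcal A[\gamma](\mu(P))+O(r_n).
\end{equation}
The bound depends on $\gamma$ only through the bounds in the definition of tameness. Furthermore,
\begin{equation}\label{struct}
\mathcal A[\gamma](\mu)=\tilde G_B(\gamma(\mu))+\delta_n\,\mathcal D\left((\partial^\beta\gamma(\mu))_{|\beta|\le J},\,\mu\right),
\end{equation}
where $\mathcal D$ is a tame function that does not depend on $\gamma$.
\end{lemma}

\noindent\textbf{Proof:} Write the expectation in $\Pi_{j\beta}$ as an integral against $w_B$. By Lemma \ref{lem:V}(a), $\Pi_{j\beta}$ is smooth in $(x,z,\mu,\varepsilon)$ and even in $\varepsilon$, with derivatives that are bounded on compact sets uniformly in $B$. In the symmetric case it vanishes when $j+|\beta|$ is odd, by the parity of $\pi_{j\beta}$. By Lemma \ref{lem:V}(b), $\Pi_{00}(x,\mu,\mu)$ equals $\tilde G_B(x)$ at $\varepsilon=0$. It therefore differs from $\tilde G_B(x)$ by $\varepsilon^2$ times a tame function. These facts and the chain rule give (\ref{struct}).

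For (\ref{cov}), let
\[
\Psi_\gamma(y,z)\equiv\Pr\left\{y\in D\bigl(\gamma(z)\tilde V_z^{1/2}\bigr)\right\}.
\]
By (\ref{inherit}), Lemma \ref{lem:V}(c) applies to the conditional distribution of $V_n$ given the data. Since $\tilde V_z$ is bounded away from zero, the conditional probability of the event in (\ref{cov}) lies between the two numbers
\[
\Psi_{(1\pm Cr_n)\gamma}\bigl(T_n,\mu(\hat P_n)\bigr)\pm Cr_n,
\]
outside an event of probability $O(n^{-A})$. By (\ref{struct}), $\mathcal A[(1\pm Cr_n)\gamma]=\mathcal A[\gamma]+O(r_n)$. So it is enough to show, for every $\gamma$ as in the lemma, that
\begin{equation}\label{smooth}
\E_P\left[\Psi_\gamma\bigl(T_n,\mu(P)+\varepsilon\xi\bigr)1_{E_n}\right]=\mathcal A[\gamma](\mu(P))+O(n^{-A}).
\end{equation}

For $z$ in a compact set, $\Psi_\gamma$ is locally constant unless $|y|$ lies in a fixed compact subset of $(0,\infty)$. By Lemma \ref{lem:V}(a), its derivatives of order $r$ in $(y,z)$ are $O(\eta^{-r})$. Expand in $z$ about $\mu(P)$ to order $J$. On $E_n$ the remainder is $O((\varepsilon n^\kappa/\eta)^{J+1})$, which is $O(n^{-A})$ because $B\le n^{1-\tau}$. Apply Lemma \ref{lem:weak} to each of the functions $g(y)=\eta^{|\beta|}\partial_z^\beta\Psi_\gamma(y,\mu(P))$, noting that $\varepsilon\le\eta$. Since
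\[
\int\partial_z^\beta\Psi_\gamma(y,z)\,\pi_{j\beta}(y;\mu)\,\phi_{\sigma(\mu)}(y)\,dy=\partial_z^\beta\bigl\{\Pi_{j\beta}(\gamma(z),z,\mu)\bigr\},
\]
we obtain the terms of (\ref{A}), together with finitely many terms of the same form with $j+|\beta|>J$. The latter are $O(\varepsilon^{J+1})$, by the first paragraph. This proves (\ref{smooth}). $\blacksquare$
\medskip

The last statement of Lemma \ref{lem:V} gives
\begin{equation}\label{GG}
G_B(x)=\tilde G_B(x)+O(n^{-A}),
\end{equation}
uniformly on compact subsets of $(0,\infty)$. On such sets $\tilde G_B$ is tame and its derivative is bounded away from zero, because $\tilde V^0$ converges uniformly to $\E\psi(Z)>0$.
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:edge}:} Apply (\ref{cov}) to the constant function $\gamma=x$, and expand (\ref{A}) in powers of $\varepsilon$ up to order $J$. The constant term is $\tilde G_B(x)$, which we replace by $G_B(x)$ using (\ref{GG}). The bounds on the coefficients, and the vanishing of the odd ones in the symmetric case, follow from the first paragraph of the proof of Lemma \ref{lem:A}. $\blacksquare$
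\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:} We show by induction on $k$, for any fixed $A$, that there is a positive tame function $\gamma_k(u,\mu)$ on $(1/2,1)\times\Omega_l$, for some $l$, such that $1/\gamma_k$ is tame and
\begin{align}
c_k(u;P)&=\gamma_k(u,\mu(P))+O(r_n),\label{ind1}\\
\mathcal A[\gamma_k(u,\cdot)](\mu)&=u+\delta_n^{k+1}e_k(u,\mu),\qquad\text{with }e_k\text{ tame}.\label{ind2}
\end{align}
All the bounds are uniform over $u$ in compact subsets of $(1/2,1)$.

Suppose first that (\ref{ind1}) and (\ref{ind2}) hold. By (\ref{inherit}), the relation (\ref{ind1}) applies to $\hat P_n$. We then use Lemma \ref{lem:A} for the two functions $\gamma_k(u,\cdot)\pm Cr_n$, and find that
\begin{equation}\label{Hk}
H_k(u;P)=u+\delta_n^{k+1}e_k(u,\mu(P))+O(r_n).
\end{equation}
With $A=k+1$, this is the theorem.

For $k=0$, take $\gamma_0(u,\mu)\equiv\tilde G_B^{-1}(u)$. Then (\ref{ind1}) follows from (\ref{GG}), and (\ref{ind2}) follows from (\ref{struct}).

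Now assume the claim for $k$. By the implicit function theorem, the equation $v+\delta_n^{k+1}e_k(v,\mu)=u$ has a solution of the form
\begin{equation}\label{vk}
v_k(u,\mu)=u+\delta_n^{k+1}\tilde e_k(u,\mu),\qquad\text{with }\tilde e_k\text{ tame}.
\end{equation}
As $H_k(\cdot\,;P)$ is nondecreasing, (\ref{Hk}) yields $H_k^{-1}(u;P)=v_k(u,\mu(P))+O(r_n)$. In view of (\ref{iter}) and (\ref{ind1}), the function
\[
\gamma_{k+1}(u,\mu)\equiv\gamma_k\bigl(v_k(u,\mu),\mu\bigr)
\]
satisfies (\ref{ind1}) for $k+1$.

To verify (\ref{ind2}), compare the two functions
\[
z\mapsto\gamma_k\bigl(v_k(u,z),z\bigr)\qquad\text{and}\qquad z\mapsto\gamma_k\bigl(v_k(u,\mu),z\bigr).
\]
The first is $\gamma_{k+1}(u,\cdot)$. For the second, the value of $\mathcal A$ at $\mu$ is exactly $u$, by the definition of $v_k$. The two functions agree at $z=\mu$, so their leading terms in (\ref{struct}) are equal. By (\ref{vk}), their difference is $\delta_n^{k+1}$ times a tame function of $(u,z,\mu)$, and the same is then true of their derivatives in $z$. Hence their second terms in (\ref{struct}) differ by $\delta_n^{k+2}$ times a tame function of $(u,\mu)$. This is (\ref{ind2}) for $k+1$.

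Each step raises $l$ and $s$ by an amount that depends only on $A$, $\tau$ and the previous values. So the final $s$ depends only on $k$ and $\tau$. $\blacksquare$
\medskip

\noindent\textbf{Proof of Corollary \ref{cor:finite}:} Given the data and $V_n$, the $M$ outer values are i.i.d.\ with quantile function $c_1(\cdot\,;\hat P_n)$. Thus $\hat c_{(j)}$ can be represented as $c_1(U_{(j)};\hat P_n)$, where $U_{(j)}$ is the $j$-th order statistic of $M$ uniform variables that are independent of everything else. The coverage probability is therefore $\E H_1(U_{(j)};P)$. We have $\E U_{(j)}=u$. Moreover, outside an event of probability $O(e^{-cM})$, $U_{(j)}$ lies in a fixed compact neighborhood of $I$ in $(1/2,1)$. Theorem \ref{thm:main}, applied on this neighborhood, completes the proof. $\blacksquare$
\medskip

\noindent\textbf{Proof of Proposition \ref{prop:lower}:} The following statements hold uniformly for $\theta$ in compact subsets of $(-1,1)$. The moments of $T_n$ are bounded. For Student's statistic, this is because it is always $O(n)$, while its denominator is bounded away from zero outside an event of exponentially small probability. The empirical measure is $P_{\overline Y_n}$. Hence $V_n/\sigma_{P_\theta}^2\to1$ in probability, and $R_n$ is asymptotically standard normal. By induction on $k$ in (\ref{iter}), $c_k(u;P_\theta)\to\Phi^{-1}(u)$, locally uniformly in $u$.

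Let
\[
\ell_n\equiv\overline Y_n-\hat s_n\,c_k(u;\hat P_n)\sqrt{V_n/n},
\]
where $\hat s_n=(1-\overline Y_n^2)^{1/2}$ for Student's statistic and $\hat s_n=1$ otherwise. This variable does not involve $\theta$. The event $\{R_n\le c_k(u;\hat P_n)\}$ coincides with $\{\ell_n\le\theta\}$ unless $\hat s_nV_n=0$, which has probability smaller than any power of $n$. Put $\pi(\theta)\equiv P_\theta\{\ell_n\le\theta\}$.

For $-1/2\le\theta_1<\theta_2\le1/2$, the total variation distance between the two distributions of the sample is at most $C\sqrt n(\theta_2-\theta_1)$, by Pinsker's inequality. Hence
\begin{equation}\label{jump}
\pi(\theta_2)-\pi(\theta_1)\ge P_{\theta_1}\{\theta_1<\ell_n\le\theta_2\}-C\sqrt n(\theta_2-\theta_1).
\end{equation}
The left side is at most $2\mathcal E_n$, up to a term smaller than any power of $n$.

Let $F$ be the event that $\sum_iY_i\in\{0,1\}$. It determines $\hat P_n$. By Stirling's formula, $P_\theta(F)\ge cn^{-1/2}$ whenever $|\theta|\le Cn^{-1/2}$. Given $F$, the variable $V_n$ has mean $1+o(1)$ and variance $O(1/B)$. So, with conditional probability at least $1/2$, it lies in a fixed interval of length $CB^{-1/2}$ near one.

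(i) With the same conditional probability, $\ell_n$ lies in a fixed interval $(\theta_1,\theta_2]$ of length $C(nB)^{-1/2}$, with $|\theta_1|,|\theta_2|\le Cn^{-1/2}$. The right side of (\ref{jump}) is then at least $cn^{-1/2}-CB^{-1/2}$, which proves the claim for $B\ge C_1n$. When $V_n\equiv1$, the variable $\ell_n$ is constant on $F$, and the interval can be taken arbitrarily short.

(ii) Here $nB^{1+\iota}V_n$ is an integer. So the interval for $V_n$ contains at most $CnB^{1/2+\iota}$ possible values, and one of them has conditional probability at least $c/(nB^{1/2+\iota})$. Let $\theta_2$ be the corresponding value of $\ell_n$, and let $\theta_1$ increase to $\theta_2$ in (\ref{jump}). This gives $\mathcal E_n\ge cn^{-3/2}B^{-1/2-\iota}$. $\blacksquare$

\end{document}
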